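# A Staircase Law for the Informativeness of $K$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tan showed that the clustering which minimizes the $k$-means distortion is close to the correct clustering of a mixture model when a certain ratio $\rho$ is large. This ratio compares the $(K-1)$-th eigenvalue of the covariance of the component means with the average component variance. Their condition requires $\rho>(K-1)/w_{\min}$, where $w_{\min}$ is the smallest mixing weight. We ask what $\rho$ guarantees on its own, with no restriction on the weights, the variances or the dimension. For Gaussian mixtures there is a sharp threshold at $\rho=2\log K$. Above it, the worst-case misclassification error is asymptotic to $\frac{16}{e\sqrt{2\pi}}\rho^{-3/2}e^{-\rho/8}$, whatever the value of $K$. Just below it, the worst-case error jumps to $1/2$, although almost every sample is closest to its own component mean. For sub-Gaussian mixtures the limiting worst-case error is a staircase with values $0,\frac12,\frac23,\frac34,\dots$ and jumps at $\rho=(2\log K)/r$ for $r=1,2,\dots$. Log-concave mixtures obey the same law with $(\log K)^2$ in place of $2\log K$. The staircase upper bounds hold for finite samples, both before and after principal component analysis.

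## I. Introduction

Let $V=[v_1,\dots,v_N]\in\mathbb R^{F\times N}$ hold independent samples from a mixture of $K\ge2$ distributions with weights $w_k>0$ and means $u_k$. The *correct target clustering* $\mathscr C$ groups the samples by the component that produced them. An *optimal clustering* $\mathscr C^{\rm opt}$ minimizes the distortion $\mathcal D(V,\cdot)$, the sum of squared distances from the samples to their cluster centroids, over all partitions into $K$ clusters. The *misclassification error (ME) distance* $d_{\rm ME}$ between two clusterings is the fraction of samples on which they disagree under the best matching of labels.

Liu and Tan [1] bounded $d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})$ for spherical Gaussian mixture models (GMMs) with component variances $\sigma_k^2$. Their bound depends on the means and variances through
$$
\lambda_{\min}:=\lambda_{K-1}\Big(\sum_kw_k(u_k-\bar u)(u_k-\bar u)^T\Big),\qquad \bar\sigma^2:=\sum_kw_k\sigma_k^2,
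$$
where $\bar u=\sum_kw_ku_k$. It applies once the ratio $\lambda_{\min}/\bar\sigma^2$ exceeds a quantity of order $K/w_{\min}$.

The ratio already takes the weights into account, since a light component must lie far from the others to keep $\lambda_{\min}$ large. It is therefore not clear that any further condition on the weights is needed. This paper answers the following question.

> *If we know only that $\lambda_{\min}/\bar\sigma^2\ge\rho$, how far can an optimal clustering be from the correct target clustering?*

### A. Main Contributions

1. We prove that for GMMs the sharp threshold is $\rho=2\log K$. Above it, optimal clusterings are close to the correct target clustering for all weights, covariances and dimensions. Below it, they can misclassify half of the data.
2. We find the worst-case error below the threshold. At $\rho=(2\log K)/\kappa$ with $\kappa$ not an integer, it tends to $\lfloor\kappa\rfloor/(\lfloor\kappa\rfloor+1)$ for sub-Gaussian mixtures. For spherical GMMs we prove the same upper bound and match it for $\kappa<3$.
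3. We find the worst-case error for GMMs above the threshold, including its leading constant.
4. We prove the corresponding results for log-concave mixtures and for a pairwise separability assumption.

These results address two directions proposed in [1, Section VI]: necessary conditions and pairwise assumptions.

### B. Notations

We write $(X,Y)$ for a sample and its label, $\xi:=X-u_Y$ for the noise, and $\mathbb P_k,\mathbb E_k$ for probability and expectation given $Y=k$. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\lambda_i(\cdot)$ is the $i$-th largest eigenvalue. The vectors $e_i$ form the standard basis, $\theta$ always denotes a unit vector, and $\bar\Phi$ is the standard Gaussian tail function. The letter $A$ denotes absolute constants. All mixture components have densities.

A component is *sub-Gaussian* if $\mathbb E_ke^{\langle\xi,v\rangle}\le e^{\sigma_k^2\|v\|^2/2}$ for all $v$, and $\sigma_k^2$ then denotes the least such constant. For a Gaussian component this is the largest eigenvalue of its covariance matrix.

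### C. Paper Outline

Section II reviews earlier work. Section III treats Gaussian and sub-Gaussian mixtures, and Section IV treats log-concave ones. Section V covers pairwise separability and approximately-optimal clusterings. Section VI lists what remains open. Two longer proofs are in the appendices.

## II. Related Work

### A. Optimal Clusterings and the ME Distance

The analysis in [1] rests on a stability bound of Meilă [2]. For spherical GMMs it requires $\rho>(K-1)/w_{\min}\ge K(K-1)$ and gives an error of order $Kw_{\max}/\rho$. A slightly weaker condition suffices after principal component analysis (PCA). For non-spherical log-concave mixtures, the conditions in [1] also grow with the dimension.

Even, Giraud and Verzelen [3] analyze optimal clusterings for balanced GMMs with a common variance $\sigma^2$. With enough samples, they show that squared distances of order $\sigma^2\log K$ between the means suffice. In that setting their assumption is weaker than ours. Their logarithm marks the point where the labels stop being recoverable, whereas ours marks a failure of the objective function.

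### B. Learning Mixture Models

Kumar and Kannan [4] and Awasthi and Sheffet [5] analyze Lloyd's algorithm with a spectral initialization. For large samples, the condition in [5] is met when $\rho$ exceeds a constant times $K$. Exponentially small errors are known for Lloyd's algorithm [6] and for semidefinite relaxations [7], [8], and Chen and Yang [8] obtain the sharp exponent with unequal cluster sizes. These three papers measure noise by a common or maximal variance. Diakonikolas et al. [9] allow component-specific variances, using a different algorithm and separation of order $(\sigma_k+\sigma_l)/\sqrt{w_{\min}}$. At a fixed $\rho$, both $\max_k\sigma_k/\bar\sigma$ and $1/w_{\min}$ are unbounded, so these results do not settle our question.

The tendency of $k$-means to split large clusters is documented in [10]. Solutions that put several centers in one component appear as local minima in [11]. Our proofs use center exchanges of the kind familiar from local search [12], and a standard projection argument as in [13].

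### C. Optimal Codebooks

A *codebook* is a list of centers $c_1,\dots,c_K$. It is *optimal* if it attains
$$
\mathrm{OPT}:=\min_{c_1,\dots,c_K}\mathbb E\min_j\|X-c_j\|^2 .
$$
For a distribution with a finite second moment and infinite support, optimal codebooks exist and their centers are distinct. Each center is the centroid of its Voronoi cell, and $\mathrm{OPT}$ strictly decreases with the number of centers [14, Section 4].

For a random label $J$, put $d_{\rm ME}(Y,J):=1-\max_\pi\mathbb P(J=\pi(Y))$, where $\pi$ ranges over permutations. The *error of a codebook* is $d_{\rm ME}(Y,J)$ with $J$ the index of the center nearest to $X$. Empirically optimal codebooks almost surely approach the set of optimal codebooks [14], [15]. Voronoi cells form a Glivenko–Cantelli class and have null boundaries. Hence, as $N\to\infty$, every limit point of $d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})$ is almost surely the error of an optimal codebook.

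Let $p_q$ be the largest mass of a cell in an optimal $q$-point codebook of $\mathcal N(0,I_F)$. By rotation invariance it is the same for all $F\ge q$. Clearly $p_1=1$, and $p_2=1/2$ is classical. Gou and Long [16] proved that in every dimension $F\ge2$ the optimal three-point codebooks are centered equilateral triangles, so $p_3=1/3$.

## III. Results for Gaussian and Sub-Gaussian Mixtures

### A. Description of the Theorems

Our first theorem concerns finite samples. The *post-PCA dataset* is the projection of $V$ onto the top $K-1$ eigenvectors of its centered sample covariance matrix.

**Theorem 1.** *For every integer $r\ge0$ and all $\eta,\epsilon\in(0,1)$, there is a constant $C=C(r,\eta,\epsilon)$ with the following property. Suppose that a sub-Gaussian mixture and the sample size satisfy*
$$
\frac{\lambda_{\min}}{\bar\sigma^2}\ge\max\Big\{C,\ (1+\eta)\frac{2\log K}{r+1}\Big\},\qquad N\ge\frac{CK^2F^2}{w_{\min}}.
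$$
*Then, with probability at least $1-\epsilon$, every optimal clustering of $V$ and every optimal clustering of the post-PCA dataset is within ME distance $\frac r{r+1}+\epsilon$ of $\mathscr C$.*

To state that this is sharp, we define the worst case.

**Definition 1.** Let $\mathcal E^{\rm sg}_K(\rho)$ be the supremum of the errors of optimal codebooks over all $K$-component sub-Gaussian mixtures, in any dimension, with $\lambda_{\min}/\bar\sigma^2\ge\rho$. Define $\mathcal E_K^{\rm sph}(\rho)$ in the same way for spherical GMMs.

**Theorem 2.** *Let $\kappa>0$ be a non-integer, $r=\lfloor\kappa\rfloor$ and $\rho_K=(2\log K)/\kappa$. Then*
$$
\lim_{K\to\infty}\mathcal E_K^{\rm sg}(\rho_K)=\frac r{r+1},\qquad\liminf_{K\to\infty}\mathcal E_K^{\rm sph}(\rho_K)\ge1-p_{r+1}.
$$
*In particular, $\mathcal E_K^{\rm sph}(\rho_K)\to\frac r{r+1}$ when $r\le2$.*

**Theorem 3.** *Fix $\eta\in(0,1)$. As $\rho\to\infty$, uniformly over all $K\ge2$ with $(1+\eta)\,2\log K\le\rho$,*
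$$
\mathcal E_K^{\rm sph}(\rho)=(1+o(1))\,\frac{16}{e\sqrt{2\pi}}\,\rho^{-3/2}e^{-\rho/8}.\tag{1}
$$
*The upper bound also holds for Gaussian components with arbitrary covariance matrices.*

For spherical GMMs with $\rho=\alpha\log K$, the two theorems give the following picture as $K\to\infty$.

| Range of $\alpha$ | Worst-case error |
|---|---|
| $\alpha>2$ | $K^{-\alpha/8+o(1)}$ |
| $1<\alpha<2$ | $1/2+o(1)$ |
| $2/3<\alpha<1$ | $2/3+o(1)$ |

**Remark 1.** The steps have the following origin. A light but wide component can have about $K$ narrow components around it. Its samples then choose among $K$ nearby centers, which saves about $2\sigma_k^2\log K$ in squared distance. When this saving exceeds $\lambda_{\min}/w_k$, the component no longer needs a center of its own. Since $\sum_kw_k\sigma_k^2=\bar\sigma^2$, at most $r$ components are so wide. The $r$ freed centers can then cut a dominant component into $r+1$ pieces.

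**Remark 2.** The jump is a property of the $k$-means objective. By Lemma 3 below, assigning each sample of a GMM to its nearest true mean has error at most the right-hand side of (1) for *every* $K$.

**Remark 3.** Our lower bounds hold for every optimal codebook of the mixtures we construct, so they apply to large samples. The mixtures can be taken in dimension $K-1$, where PCA is a rotation, so the bounds apply after PCA as well.

**Remark 4.** The spherical lower bound $1-p_{r+1}$ tends to $1$ as $r\to\infty$. Indeed, by Jensen's inequality a Gaussian cell of mass $p$ has a centroid of squared norm at most $2\log(1/p)$. The optimal $q$-point distortion of $\mathcal N(0,I_F)$ is therefore at least $F-2\log2-2(1-p_q)\log q$. A suitable multiple of the codebook $e_1,\dots,e_q$ achieves $F-(2-o(1))\log q$. Hence $p_q\to0$.

### B. Useful Definitions and Lemmas

Put $m:=\sqrt{2\log K}$. Integrating the tail bound $\mathbb P_k(|\langle\xi,\theta\rangle|>\sigma_kt)\le2e^{-t^2/2}$, and recalling that the variance is at most $\sigma_k^2$, gives
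$$
\mathbb E_k\langle\xi,\theta\rangle^2\le\sigma_k^2,\qquad\mathbb E_k\langle\xi,\theta\rangle^4\le A\sigma_k^4,\qquad K\,\mathbb E_k(|\langle\xi,\theta\rangle|-m\sigma_k)_+^2\le A\sigma_k^2.\tag{2}
$$

**Lemma 1.** *The number $\lambda_{\min}$ is the largest $\lambda$ such that*
$$
\Big\|\sum_ka_ku_k\Big\|^2\ge\lambda\sum_k\frac{a_k^2}{w_k}\quad\text{whenever }\sum_ka_k=0.\tag{3}
$$
*If (3) holds with $\lambda>0$, then*
$$
\|u_k-u_l\|^2\ge\lambda\Big(\frac1{w_k}+\frac1{w_l}\Big)\quad\text{for }k\ne l,\tag{4}
$$
*and for each $k$ there is a unit vector $\nu_k$ with $\langle u_l-u_k,\nu_k\rangle\ge\sqrt{\lambda/w_k}$ for all $l\ne k$.*

*Proof.* Let $U$ have columns $\sqrt{w_k}(u_k-\bar u)$. The vector $(\sqrt{w_k})_k$ lies in the kernel of $U^TU$. The least eigenvalue of $U^TU$ on its orthogonal complement is $\lambda_{K-1}(UU^T)=\lambda_{\min}$. Evaluating at $(a_k/\sqrt{w_k})_k$ proves the first claim, and $a=e_k-e_l$ gives (4). By (3), the distance from $u_k$ to the affine hull of the other means is at least $\sqrt{\lambda/w_k}$. Let $\nu_k$ point from $u_k$ to its projection onto that hull. ∎

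Define the *score* of a center $c$ by
$$
f(c):=\|X-c\|^2-\|\xi\|^2=\|c-u_Y\|^2-2\langle\xi,c-u_Y\rangle .
$$
The next lemma is the source of the sharp constant in the threshold.

**Lemma 2.** *Assume (3) with $\lambda>0$. Let $0<\delta\le1/4$, $l\ne k$ and $w_l\|c-u_l\|^2\le\delta^2\lambda$. There is a nonrandom unit vector $\theta$ such that, on $\{Y=k\}$,*
$$
f(c)\ge(1-6\delta)\frac\lambda{w_k}-(1+4\delta)\langle\xi,\theta\rangle^2-\frac1\delta\langle\xi,\nu_k\rangle^2 .
$$

*Proof.* Put $h=\sqrt{\lambda/w_k}$ and $D=\|c-u_k\|$. Write $c-u_k=a\nu_k+b\theta$ with $b\theta\perp\nu_k$, so that $D^2=a^2+b^2$. By (4),
$$
\|c-u_l\|\le\delta\|u_l-u_k\|\le\delta(D+\|c-u_l\|).
$$
Hence $\|c-u_l\|\le2\delta D$ and $a\ge h-2\delta D$. It follows that
$$
a^2\ge2ha-h^2\ge h^2-4\delta hD\ge(1-4\delta)h^2-\delta D^2 .
$$
In $f(c)=D^2-2a\langle\xi,\nu_k\rangle-2b\langle\xi,\theta\rangle$, use
$$
2a\langle\xi,\nu_k\rangle\le\delta D^2+\frac{\langle\xi,\nu_k\rangle^2}\delta,\qquad2b\langle\xi,\theta\rangle\le(1-2\delta)b^2+\frac{\langle\xi,\theta\rangle^2}{1-2\delta}.
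$$
The nonrandom part that remains is $\delta D^2+(1-2\delta)a^2\ge(1-2\delta)(1-4\delta)h^2$. Finally, $(1-2\delta)^{-1}\le1+4\delta$. ∎

All our upper bounds rest on the following proposition, which is proved in Appendix A. The $u_k$ in it need not be the conditional means, so it also applies to empirical distributions.

**Proposition 1.** *For every integer $r\ge0$ and all $\eta,\epsilon\in(0,1)$, there is $\gamma\in(0,1)$ with the following property. Let $(X,Y)$ have finite second moments and label probabilities $w_k>0$. Let $u_1,\dots,u_K$ satisfy (3) with $\lambda>0$, and put $\xi=X-u_Y$. Suppose that numbers $\tau_k\ge0$ satisfy*

- *(a) $\sum_kw_k\tau_k^2\le(1-\eta)(r+1)\lambda$;*
- *(b) $\sum_kw_k\sup_\theta\mathbb E_k\langle\xi,\theta\rangle^2\le\gamma\lambda$;*
- *(c) $K\sum_kw_k\sup_\theta\mathbb E_k(|\langle\xi,\theta\rangle|-\tau_k)_+^2\le\gamma\lambda$.*

*Let a codebook and a random label $J$ satisfy $\mathbb E\|X-c_J\|^2\le\mathrm{OPT}+\gamma\lambda$. Then*
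$$
d_{\rm ME}(Y,J)\le\frac r{r+1}+\epsilon,\qquad\mathbb E\|c_J-u_Y\|^2\le(8r+18)\lambda .
$$
*Moreover, after relabeling the centers, $w_k\|c_k-u_k\|^2\le\epsilon\lambda$ for all but at most $r$ indices $k$.*

The rate in Theorem 3 comes from the function
$$
\Psi(\rho):=\sup_{t>0}\,t\,\bar\Phi\Big(\tfrac12\sqrt{\rho(1+t)}\Big).
$$
The bound $\bar\Phi(y)\le e^{-y^2/2}/(y\sqrt{2\pi})$ and the identity $\sup_tte^{-\rho t/8}=8/(e\rho)$ give $\Psi(\rho)\le\frac{16}{e\sqrt{2\pi}}\rho^{-3/2}e^{-\rho/8}$. The choice $t=8/\rho$ shows that the two sides are asymptotically equal.

**Lemma 3.** *Consider a GMM with $\bar\sigma^2\le1$ that satisfies (4) with $\lambda=\rho$. Let $0\le\delta\le1/4$ and $\rho':=(1-2\delta)^2\rho\ge16$. Suppose that $w_k\|c_k-u_k\|^2\le\delta^2\rho$ for all $k$, and let $J$ index the nearest center. Then $\mathbb P(J=j,\,Y\ne j)\le w_j\Psi(\rho')$ for every $j$.*

*Proof.* Let $k\ne j$ and $s_k=w_k\sigma_k^2$. By (4), both $\|c_k-u_k\|$ and $\|c_j-u_j\|$ are at most $\delta\|u_j-u_k\|$. On $\{Y=k,J=j\}$ we therefore have
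$$
2\langle\xi,c_j-c_k\rangle\ge\|c_j-u_k\|^2-\|c_k-u_k\|^2\ge(1-2\delta)\|u_j-u_k\|\,\|c_j-c_k\| .
$$
With $t=w_k/w_j$, inequality (4) gives
$$
w_k\mathbb P_k(J=j)\le w_j\,t\,\bar\Phi\Big(\tfrac12\sqrt{\rho'(1+t)/s_k}\Big)\le w_js_k\Psi(\rho').
$$
The last step uses $s_k\le1$ and the fact that $y^2\bar\Phi(y)$ decreases for $y\ge2$. Now sum over $k$. ∎

### C. Proof of Theorem 1

We apply Proposition 1 to the empirical distribution, with the true means $u_k$ and with $\tau_k=m\sigma_k$. Let $y_n$ and $\xi_n$ be the label and noise of $v_n$, and let $\hat w_k$ be the empirical weights.

Put $\beta=\eta/20$. By Chebyshev's inequality, $|\hat w_k-w_k|\le\beta w_k$ for all $k$, except with probability at most $K/(\beta^2Nw_{\min})$. This is at most $\epsilon/2$ for large $C$. On that event, (3) holds for the weights $\hat w_k$ with constant $(1-\beta)\lambda_{\min}$. Condition (a) holds with $\lambda:=(1-2\beta)\lambda_{\min}$ and with $\eta/4$ in place of $\eta$.

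For (b) and (c), fix $k$ and let $\psi(x)=(|x|-\tau)_+^2$ with $\tau\in\{0,\tau_k\}$. This function vanishes at $0$ and is $2\|\xi_n\|$-Lipschitz on $[-\|\xi_n\|,\|\xi_n\|]$. Let $\varepsilon_n$ be independent random signs. Symmetrization and the contraction principle [17, Theorem 4.12] give
$$
\mathbb E\sup_\theta\frac1N\sum_{n:y_n=k}\psi(\langle\xi_n,\theta\rangle)\le w_k\sup_\theta\mathbb E_k\psi(\langle\xi,\theta\rangle)+\frac AN\,\mathbb E\Big\|\sum_{n:y_n=k}\varepsilon_n\|\xi_n\|\xi_n\Big\| .
$$
By (2), $\mathbb E_k\|\xi\|^4\le AF^2\sigma_k^4$. The last term is therefore at most
$$
\frac{Aw_k\sigma_k^2F}{\sqrt{Nw_k}}\le\frac{Aw_k\sigma_k^2}K .
$$
Using (2) again, the empirical left-hand sides of (b) and (c) have expectation at most $A\bar\sigma^2\le A\lambda_{\min}/C$. By Markov's inequality, with probability at least $1-\epsilon/2$ both are at most $\gamma'\lambda_{\min}$, where $\gamma'=4A/(\epsilon C)$. For large $C$, Proposition 1 proves the claim for $V$.

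Now let $\Pi$ be the PCA projection. Projecting cannot increase the left-hand sides of (b) and (c), so only (3) needs checking. Write the centered data matrix as $Z=Z_0+Z_1$, where $Z_0$ and $Z_1$ are the centered versions of $[u_{y_n}]_n$ and $[\xi_n]_n$. The bound on (b) gives $\|Z_1\|^2\le N\gamma'\lambda_{\min}$. Since $Z_0$ has rank at most $K-1$, we have $\|(I-\Pi)Z\|\le\|Z_1\|$, and so $\|(I-\Pi)Z_0\|\le2\|Z_1\|$.

If $\sum_ka_k=0$, then $\sum_ka_ku_k=Z_0b$ with $b_n=a_{y_n}/(N\hat w_{y_n})$, and $N\|b\|^2=\sum_ka_k^2/\hat w_k$. Hence
$$
\Big\|\sum_ka_k\Pi u_k\Big\|\ge\big(\sqrt{1-\beta}-2\sqrt{\gamma'}\big)\Big(\lambda_{\min}\sum_k\frac{a_k^2}{\hat w_k}\Big)^{1/2}.
$$
For large $C$ this is (3) for the projected means with the same $\lambda$, and Proposition 1 applies again. ∎

### D. Proof of Theorem 2

For the upper bound, apply Proposition 1 to the mixture itself, with $\lambda=\rho_K\bar\sigma^2$ and $\tau_k=m\sigma_k$. Condition (a) holds because $\kappa<r+1$. Conditions (b) and (c) hold for large $K$ by (2).

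For the lower bounds we may assume $r\ge1$.

**Step 1: the mixture.** Choose $\beta\in(0,1/4)$ with $(1-2\beta)(1-\beta)^2/r>1/\kappa$. Put
$$
\sigma^2=\frac{1-2\beta}r,\qquad\mu=(1-\beta)m,\qquad h^2=\rho_K=\frac{m^2}\kappa,\qquad n=K-1-r .
$$
Then $g:=\sigma^2\mu^2-h^2$ is a fixed positive multiple of $m^2$.

Take $F\ge K-1$ and $\zeta\sim\mathcal N(0,I_F)$. Let $z$ be independent of $\zeta$. In the spherical case $z\sim\mathcal N(0,I_F)$, and in the sub-Gaussian case $z$ is uniform on the segment $[-e_1,e_1]$. For a small $w>0$, the components are:

- one *heavy* component, distributed as $\sqrt\beta z+w\zeta$, with weight $w_0=1-rw-n\sqrt w$;
- $r$ *wide* components, distributed as $w^{-1/2}X_i$ with $X_i:=he_i+\sigma\zeta$, each with weight $w$;
- $n$ *satellites*, distributed as $w^{-1/2}\sigma\mu\,e_{r+j}+\zeta$, each with weight $\sqrt w$.

As $w\to0$ we have $\limsup\bar\sigma^2\le1-\beta$. The nonzero means are orthogonal and satisfy $w_k\|u_k\|^2\ge h^2$. If $\sum_ka_k=0$, the Cauchy–Schwarz inequality gives $a_0^2\le(1-w_0)\sum_{k\ne0}a_k^2/w_k$. Lemma 1 then yields $\lambda_{\min}\ge w_0h^2$. Thus $\lambda_{\min}/\bar\sigma^2\ge\rho_K$ for small $w$.

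**Step 2: an extra center gains almost nothing on a wide component.** Put
$$
\ell(v)=\min_{j\le n}\|v-\sigma\mu e_{r+j}\|^2,\qquad\Gamma=\max_{i\le r}\sup_c\,\mathbb E\big(\ell(X_i)-\|X_i-c\|^2\big)_+ .
$$
We claim that $\Gamma\to0$ as $K\to\infty$. With $M=\max_{j\le n}\zeta_{r+j}$, we have
$$
\ell(X_i)-\sigma^2\|\zeta\|^2=-g+2\sigma^2\mu(\mu-M)+2\sigma h\zeta_i.\tag{5}
$$
If $\theta$ is the direction of $c-he_i$, then $\|X_i-c\|^2\ge\sigma^2\|\zeta\|^2-\sigma^2\langle\zeta,\theta\rangle^2$. So the integrand in $\Gamma$ is at most
$$
2\sigma^2\mu(\mu-M)_++(2\sigma h\zeta_i-g/2)_++(\sigma^2\langle\zeta,\theta\rangle^2-g/2)_+ .
$$
The last two terms have expectation $O(m^{-2})$. This follows from the inequalities $(x-a)_+\le x^4/a^3$ and $(x-a)_+\le x^2/a$ and the bounded fourth moments of $\langle\zeta,\theta\rangle$. For the first term, independence gives
$$
\mathbb E(\mu-M)_+\le(\mu+1)\exp\big(-(n-1)\mathbb P(\zeta_1>\mu)\big),
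$$
and $\mathbb P(\zeta_1>\mu)\ge K^{-1+\beta/2}$ for large $K$. This proves the claim.

**Step 3: the heavy component receives $r+1$ centers.** Let $Q_q$ be the optimal $q$-point distortion of $\sqrt\beta z$. The difference $Q_r-Q_{r+1}$ is positive and does not depend on $F\ge r+1$. Fix any $K$ so large that
$$
r(r+1)\Gamma<Q_r-Q_{r+1}.\tag{6}
$$
Let $w\to0$ along any sequence, and choose any optimal codebooks. Comparing with the codebook made of the $n$ satellite means and an optimal $(r+1)$-point codebook of $\sqrt\beta z$ gives
$$
\limsup\mathrm{OPT}\le Q_{r+1}+\sum_{i\le r}\mathbb E\min\{\ell(X_i),\|X_i\|^2\}.\tag{7}
$$
In particular, $\mathrm{OPT}$ stays bounded. Each satellite mean therefore has a center within distance $O(w^{-1/4})$. After multiplication by $\sqrt w$, these $n$ centers converge to the distinct nonzero points $\sigma\mu e_{r+j}$.

Pass to a subsequence along which each of the other $r+1$ centers either converges or tends to infinity. Suppose that $q$ of them converge. Since $\mathrm{OPT}$ is bounded, $q\ge1$. By Fatou's lemma, the heavy component contributes at least $Q_q-o(1)$ to $\mathrm{OPT}$. By the definition of $\Gamma$, the $i$-th wide component contributes at least $\mathbb E\ell(X_i)-(r+1)\Gamma-o(1)$. If $q\le r$, these bounds contradict (6) and (7). Hence $q=r+1$.

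These $r+1$ centers tend to $0$ after multiplication by $\sqrt w$. The wide components therefore contribute exactly the sum in (7) in the limit. It follows that the $r+1$ limiting centers form an optimal codebook of $\sqrt\beta z$.

Under the heavy component, the masses of the Voronoi cells converge to the cell masses of this codebook. They are at most $p_{r+1}$ in the spherical case. For the segment they all equal $1/(r+1)$, since its optimal codebook cuts it into equal intervals. The error is at least $w_0(1-\max_j\mathbb P_0(J=j))$ and $w_0\to1$, so both lower bounds follow. ∎

Theorem 3 is proved in Appendix B.

## IV. Extension to Mixtures of Log-Concave Distributions

### A. Definitions and a Useful Lemma

In this section each component has a log-concave density, and $\sigma_k^2$ is the largest eigenvalue of its covariance matrix. Thus $\bar\sigma^2$ is the quantity written $\bar\sigma^2_{\max}$ in [1]. Define $\mathcal E_K^{\rm lc}(\rho)$ as in Definition 1.

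One-dimensional marginals of log-concave densities are log-concave. We need their tail bound with its sharp constant. It follows from a standard crossing argument, which we include for completeness.

**Lemma 4.** *For every $\epsilon\in(0,1)$ there is $x_0$ such that every log-concave random variable $W$ with mean $0$ and variance at most $1$ satisfies $\mathbb P(W>x)\le e^{\epsilon-1-x}$ for all $x\ge x_0$.*

*Proof.* By scaling, assume that the variance is $1$. Put $S(t)=\mathbb P(W+1>t)$ and $S_0(t)=\min\{1,e^{-t}\}$. The variable $W+1$ has the same first two moments as a standard exponential variable. Hence $\int_{\mathbb R}(t-t_0)(S-S_0)\,dt=0$ for every $t_0$.

Suppose that $S(b)\ge e^{\epsilon-b}$ for some $b\ge1$. Since $S$ is log-concave, $\psi(t)=t+\log S(t)$ is continuous and concave on $[0,b]$, with $\psi(0)\le0$ and $\psi(b)\ge\epsilon$. Choose a zero $t_0\in[0,b)$ of $\psi$. By concavity, $\psi(t)/(t-t_0)\ge\epsilon/b$ on $[0,b]\setminus\{t_0\}$. Since also $S\le S_0$ on $(-\infty,0)$, the integrand is nonnegative on $(-\infty,b]$.

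On at least half of $[0,1]$ we have $|t-t_0|\ge1/4$, and there $|\psi|\ge\epsilon/(4b)$. This set contributes at least $\epsilon/(64eb)$ to the integral. The interval $(b,\infty)$ contributes at least $-(b+1)e^{-b}$. For large $b$ the total is positive, which is a contradiction. ∎

### B. Description of the Theorem

**Theorem 4.** *The following hold for mixtures of log-concave distributions.*

1. *Theorem 1 holds with $(\log K)^2$ in place of $2\log K$.*
2. *If $\kappa>0$ is not an integer and $r=\lfloor\kappa\rfloor$, then $\mathcal E_K^{\rm lc}((\log K)^2/\kappa)\to\frac r{r+1}$ as $K\to\infty$.*
3. *Fix $\eta\in(0,1)$. As $\rho\to\infty$, uniformly over all $K\ge2$ with $(1+\eta)(\log K)^2\le\rho$,*
$$
\mathcal E_K^{\rm lc}(\rho)=(1+o(1))\,\frac4{e^2}\,\rho^{-1/2}e^{-\sqrt\rho/2}.
$$

Unlike the conditions in [1, Theorems 3 and 4], this separability assumption does not deteriorate with the dimension or with the anisotropy of the components.

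### C. Differences in the Proof

Put $m:=\log K$. Lemma 4 gives $\mathbb P_k(|\langle\xi,\theta\rangle|>\sigma_kt)\le Ae^{-t}$ for all $t\ge0$, and integration gives (2). Theorem 1 and the upper bound in Theorem 2 used no other property of the components.

In Section III-D, let $z$ be uniform on the segment. Let $\zeta$ have independent coordinates, each a standard exponential variable minus $1$. All components are then log-concave. The proof used only that the coordinates are independent and standardized, that $\mathbb E\langle\zeta,\theta\rangle^4$ is bounded, and that $\mathbb P(\zeta_1>\mu)\ge K^{-1+\beta/2}$. The last condition holds because $\mathbb P(\zeta_1>\mu)=e^{-1}K^{-1+\beta}$. This proves parts 1 and 2.

For part 3, replace $\bar\Phi(y)$ by $e^{\epsilon-1-y}$ in the definition of $\Psi$, in Lemma 3, and in Steps 1 and 2 of Appendix B. For large $\rho$, Lemma 4 applies at every point where the tail bound is used, and $y^2e^{-y}$ decreases for $y\ge2$. Substituting $\sqrt{1+t}=1+s$ gives
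$$
\Psi(\rho)=e^{\epsilon-1-\sqrt\rho/2}\sup_{s>0}\,(2s+s^2)e^{-s\sqrt\rho/2}=(1+o(1))\,4e^{\epsilon-2}\rho^{-1/2}e^{-\sqrt\rho/2}.
$$
Letting $\epsilon\to0$ proves the upper bound. In Step 3 of Appendix B, take the exponential $\zeta$ above and $t=4/\sqrt\rho$. Inequality (10) there gives the matching lower bound. ∎

## V. Other Extensions

### A. Pairwise Separability

A positive $\lambda_{\min}$ requires affinely independent means. The largest constant allowed in (4),
$$
\lambda_{\rm pair}:=\min_{k\ne l}\frac{w_kw_l}{w_k+w_l}\|u_k-u_l\|^2\ \ge\ \lambda_{\min},
$$
is positive whenever the means are distinct. It is the least cost of merging two components. This weaker assumption costs exactly a factor of four.

**Theorem 5.** *Theorems 1–4 hold with $\lambda_{\rm pair}$ in place of $\lambda_{\min}$, provided that $2\log K$ and $(\log K)^2$ are replaced by $8\log K$ and $4(\log K)^2$. The error formulas are unchanged. If $F<K-1$, no PCA step is performed.*

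*Proof.* Keep the values of $m$ used above. In the setting of Lemma 2, let $\theta$ be the direction of $c-u_k$. Inequality (4) alone gives $\|c-u_k\|\ge(1-\delta)\sqrt{\lambda/w_k}$, and so
$$
f(c)\ge\tfrac12\|c-u_k\|^2-2\langle\xi,\theta\rangle^2\ge\tfrac12\Big[(1-6\delta)\frac\lambda{w_k}-4\langle\xi,\theta\rangle^2\Big].
$$
We use this in place of Lemma 2, which is invoked twice.

In Appendix A, drop $\nu_k$, and replace $\tau_k^2$ by $4\tau_k^2$ in (a) and in the definition of a wide index. Then (9) holds with $\eta/4$ in place of $\eta/2$, which suffices. In Step 1 of Appendix B, the event $J\ne k$ now forces $4M^2\ge(1-14\delta)\rho\sigma_k^2$. This gives the same bound on $q_k$ when $\rho\ge4(1+\eta)m^2$. Elsewhere, the upper bounds need (3) only for $a=e_k-e_l$.

The lower bounds above the threshold carry over because $\lambda_{\rm pair}\ge\lambda_{\min}$. For the staircase, take $h^2=4m^2/\kappa$ in Section III-D and share the satellites evenly among the wide components. If satellite $j$ is assigned to component $i$, give it the mean $w^{-1/2}h(e_i+e_{r+j})$, and redefine $\ell$ accordingly. Checking each type of pair shows that $\lambda_{\rm pair}\ge(1-o(1))h^2$ as $w\to0$. Identity (5) is replaced by
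$$
\ell(X_i)-\sigma^2\|\zeta\|^2\le-h(2\sigma\mu-h)+2\sigma h(\mu-M_i),
$$
where $M_i$ is a maximum of at least $\lfloor n/r\rfloor$ coordinates of $\zeta$. The number $h(2\sigma\mu-h)$ is a fixed positive multiple of $m^2$. Hence $\Gamma\to0$ as before, and Step 3 applies unchanged. ∎

### B. Approximately-Optimal Clusterings

Proposition 1 does not require exact optimality. The proof of Theorem 1 therefore gives its conclusion for every clustering $\mathscr C'$ with
$$
\mathcal D(V,\mathscr C')\le\mathcal D(V,\mathscr C^{\rm opt})+N\lambda_{\min}/C .
$$
The same holds for the post-PCA dataset, and in the log-concave and pairwise versions.

## VI. Conclusion and Future Work

The ratio $\lambda_{\min}/\bar\sigma^2$ controls optimal clusterings without any condition on the mixing weights. Its critical size is $2\log K$ for Gaussian mixtures and $(\log K)^2$ for log-concave ones, and the worst-case error is discontinuous there. Three questions are not settled here.

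1. For spherical GMMs and $r\ge3$, we have only placed the step between $1-p_{r+1}$ and $r/(r+1)$. The two agree if regular simplices are the optimal Gaussian codebooks, as conjectured by Tarpey (see [16]).
2. We have not described the transition at integer values of $\kappa$.
3. We have not optimized the sample size or the failure probability in Theorem 1.

## Appendix A. Proof of Proposition 1

Scale so that $\lambda=1$, and put $B=8r+18$. Fix $\delta>0$ with $\delta\le\eta/24$ and $4\delta B\le\epsilon/2$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\gamma$, at a rate that depends only on $r$ and $\delta$.

We use the following observation. Suppose that on each event $\{Y=k\}$, the variable $M$ is the maximum of $|\langle\xi,\theta\rangle|$ over at most $K$ nonrandom unit vectors, which may depend on $k$. Bounding a maximum by a sum and using (a) and (c) gives
$$
\mathbb E(M-\tau_Y)_+^2\le\gamma,\qquad\mathbb EM^2\le2(r+1)+2\gamma.\tag{8}
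$$

**Step 1: all but boundedly many means have a nearby center.** Put $d=c_J-u_Y$. The codebook $(u_k)_k$ shows that $\mathrm{OPT}\le\mathbb E\|\xi\|^2$, so $\mathbb Ef(c_J)\le\gamma$. With $M$ taken over the directions of the vectors $c_j-u_Y$, we have $f(c_J)\ge\|d\|^2/2-2M^2$. By (8), $\mathbb E\|d\|^2\le B$, which is the second claim of the proposition.

Put $a_k=\min_j\|c_j-u_k\|$, so that $\sum_kw_ka_k^2\le B$. Let
$$
S=\{k:w_ka_k^2\le\delta^2\},\qquad T=\{1,\dots,K\}\setminus S .
$$
Then $|T|\le B/\delta^2$. For distinct $k,l\in S$, inequality (4) gives $a_k+a_l\le2\delta\|u_k-u_l\|$. Thus $u_k$ and $u_l$ have different nearest centers. Relabel so that $c_k$ is a center nearest to $u_k$ for each $k\in S$.

**Step 2: at most $r$ means have no nearby center.** Call $k$ *wide* if $w_k\tau_k^2>1-\eta$. By (a), at most $r$ indices are wide. We show that every index in $T$ is wide.

Define a competing codebook by $c_k'=c_k$ for $k\in S$ and $c'_k=u_k$ for $k\in T$. Put
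$$
\Delta=f(c_J)-\min_jf(c_j').
$$
Near-optimality gives $\mathbb E\Delta\le\gamma$.

On $\{Y=k\}$, let $G$ be the maximum of $|\langle\xi,\theta\rangle|$ over $\nu_k$ and over the directions of $c_j-u_k$ for which $j\in T$, $j=k$ or $w_j>\delta$. There are at most $B/\delta^2+1/\delta+2$ such directions, so (b) gives $\mathbb EG^2=o(1)$. From now on, let $M$ be the maximum over the unit vectors that Lemma 2 provides for the centers $c_l$ with $l\in S\setminus\{k\}$. Put
$$
R=4a_YG+\frac{G^2+4(M-\tau_Y)_+^2}\delta .
$$
By (8) and the Cauchy–Schwarz inequality, $\mathbb ER=o(1)$.

We first check that $\Delta+R\ge0$. Work on $\{Y=k\}$. If $J\in S$, then $c_J$ belongs to the competing codebook and $\Delta\ge0$. If $J\in T$, then $\|d\|\ge a_k$ gives
$$
f(c_J)\ge\|d\|^2-2\|d\|G\ge a_k^2-2a_kG-G^2 .
$$
We also have $f(c_k')\le a_k^2+2a_kG$ for $k\in S$ and $f(c'_k)=0$ for $k\in T$. So $\Delta\ge-R$ in all cases.

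Now suppose that $k\in T$ is not wide. On $\{Y=k\}$ we have $\Delta\ge f(c_J)$. If $J\in T$, the last display gives $\Delta+R\ge a_k^2\ge\delta^2/w_k$. If $J\in S$, we use Lemma 2 together with
$$
(1+4\delta)M^2\le(1+6\delta)\tau_k^2+\frac4\delta(M-\tau_k)_+^2
$$
to obtain
$$
f(c_J)+R\ge\frac{(1-6\delta)-(1+6\delta)(1-\eta)}{w_k}\ge\frac{\eta/2}{w_k}.\tag{9}
$$
Thus $\Delta+R\ge\delta^2/w_k$ throughout $\{Y=k\}$, and so $\mathbb E(\Delta+R)\ge\delta^2$. But $\mathbb E(\Delta+R)=o(1)$. For small $\gamma$, every index in $T$ is therefore wide and $|T|\le r$. Since $\delta^2\le\epsilon$, this proves the last claim of the proposition.

**Step 3: the clusters are nearly pure.** Let $\phi(j)$ index a mean nearest to $c_j$. By (4), $\phi(j)=j$ for $j\in S$. On the event $\{Y\ne\phi(J)\}$ we have $\|u_Y-u_{\phi(J)}\|\le2\|d\|$, and hence
$$
4\|d\|^2\ge\frac1{w_Y}+\frac1{w_{\phi(J)}} .
$$
By Markov's inequality, the part of this event on which $J\in S$ and $w_J\le\delta$ has probability at most $4\delta B\le\epsilon/2$.

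On the remaining part, the direction of $d$ is one of those defining $G$. There we have
$$
f(c_J)\ge\frac1{8w_Y}-2G^2,\qquad f(c'_Y)\le\frac{2\delta^2}{w_Y}+G^2,
$$
and so $\Delta+R+3G^2\ge1/16$. This variable is nonnegative everywhere and has expectation $o(1)$. For small $\gamma$ we conclude that $\mathbb P(Y\ne\phi(J))\le\epsilon$.

**Step 4: matching.** Each set $\phi^{-1}(k)$ lies in $\{k\}\cup T$, so it has at most $r+1$ elements. When it is nonempty, match $k$ to an element $j$ of it that maximizes $\mathbb P(Y=k,J=j)$. This matching is injective and extends to a permutation. It captures probability at least $\mathbb P(Y=\phi(J))/(r+1)\ge(1-\epsilon)/(r+1)$. Hence $d_{\rm ME}(Y,J)\le\frac r{r+1}+\epsilon$. ∎

## Appendix B. Proof of Theorem 3

Scale so that $\bar\sigma^2=1$, and take $\lambda=\rho$. Fix $\delta>0$ with $(1-14\delta)(1+\eta)>1$. Consider an optimal codebook, and let $J$ index the nearest center. For large $\rho$, Proposition 1 with $r=0$ gives, after relabeling,
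$$
w_k\|c_k-u_k\|^2\le\delta^2\rho\quad\text{for all }k,\qquad\mathbb E\|c_J-u_Y\|^2\le18\rho .
$$
Put $a_k=\|c_k-u_k\|$ and $q_k=\mathbb P_k(J\ne k)$.

**Step 1: every component keeps almost all of its mass.** On $\{Y=k\}$, let $M$ be the maximum of $|\langle\xi,\theta\rangle|$ over the direction of $c_k-u_k$ and the $K-1$ vectors that Lemma 2 provides for the other centers. Then
$$
f(c_k)\le a_k^2+2a_kM\le\frac{2\delta\rho}{w_k}+\delta M^2 .
$$
By Lemma 2 and $\sigma_k^2\le1/w_k$, the event $J\ne k$ forces
$$
(1-8\delta)\rho\sigma_k^2\le(1+5\delta)M^2+\frac{\langle\xi,\nu_k\rangle^2}\delta .
$$
So either $\langle\xi,\nu_k\rangle^2\ge\delta^2\rho\sigma_k^2$ or $M^2\ge(1-14\delta)\rho\sigma_k^2$. Since $m^2\le\rho/(1+\eta)$, for large $\rho$ we obtain
$$
q_k\le2\bar\Phi(\delta\sqrt\rho)+2K\bar\Phi\big(\sqrt{(1-14\delta)\rho}\big)\le\rho^{-10}.
$$

**Step 2: the centers are very close to the means.** Let $\theta$ be the direction of $c_j-u_j$. The centroid condition says that $\mathbb E[\langle X-c_j,\theta\rangle;J=j]=0$. Splitting according to whether $Y=j$, and using $\mathbb E_j\xi=0$, gives
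$$
w_j(1-q_j)a_j=-\mathbb E[\langle\xi,\theta\rangle;\,Y=j,J\ne j]+\mathbb E[\langle X-c_J,\theta\rangle;\,J=j,Y\ne j].
$$
The variable $\langle X-c_J,\theta\rangle$ has $L^2$ norm at most $1+\sqrt{18\rho}$. The Cauchy–Schwarz inequality and Lemma 3 therefore yield
$$
(1-q_j)\sqrt{w_j}\,a_j\le\sqrt{q_j}+(1+\sqrt{18\rho})\sqrt{\Psi(\rho/4)} .
$$
For large $\rho$ it follows that $w_ja_j^2\le\rho^{-3}$ for every $j$. We may now apply Lemma 3 with $\delta=\rho^{-2}$ and sum over $j$:
$$
d_{\rm ME}(Y,J)\le\mathbb P(J\ne Y)\le\Psi\big((1-2\rho^{-2})^2\rho\big)=(1+o(1))\Psi(\rho).
$$
This is the upper bound.

**Step 3: the lower bound.** Put $t=8/\rho$ and $\zeta\sim\mathcal N(0,I_{K-1})$. Choose positive weights with $w_1=tw_2$ and $w_1+w_2\ge1-1/\rho$. Let component $k$ be distributed as $u_k+\sigma_k\zeta$, where
$$
w_1\sigma_1^2=1-\rho^{-2},\qquad\sum_{k\ge2}w_k\sigma_k^2=\rho^{-2}.
$$
Take $u_1=-De_1$, $u_2=0$ and $u_k=Le_{k-1}$ for $k\ge3$, with
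$$
D^2=(1+\rho^{-2})\,\rho\,\Big(\frac1{w_1}+\frac1{w_2}\Big).
$$
By Lemma 1, $\lambda_{\min}\to(1+\rho^{-2})\rho$ as $L\to\infty$. Fix $L$ so large that $\lambda_{\min}\ge\rho$.

Steps 1 and 2 apply to every optimal codebook of this mixture. Since all $q_k<1/2$, the identity is the best permutation. The error is therefore at least
$$
w_1\,\mathbb P_1\big(\|X-c_2\|<\|X-c_1\|\big).
$$
By Step 2, $a_1,a_2\le\rho^{-2}D$. The direction $\theta$ of $c_2-c_1$ thus satisfies $\|\theta-e_1\|=O(\rho^{-2})$. Put $b=\frac12\sqrt{\rho(1+t)}$. The event above occurs whenever
$$
\langle\zeta,\theta\rangle>\Big(\frac12+\rho^{-2}\Big)\frac D{\sigma_1}=b+O(\rho^{-3/2}).
$$
The variable $\langle\zeta,\theta\rangle-\theta_1\zeta_1$ is centered, is independent of $\zeta_1$, and has variance $O(\rho^{-4})$. It exceeds $-1/\rho$ with probability $1-o(1)$. Since $w_1=(1-o(1))t$, we obtain
$$
d_{\rm ME}(Y,J)\ge(1-o(1))\,t\,\mathbb P(\zeta_1>b+2/\rho).\tag{10}
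$$
The right-hand side equals $(1-o(1))\Psi(\rho)$, which completes the proof. ∎
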